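# Long-Run Frequencies of Markov Jump Linear Systems Can Follow Any Computable Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov jump linear systems (MJLSs) switch at random between finitely many linear dynamics. Their long-run moments can be computed by linear algebra, but it has been left open what happens when a logical formula is nested inside such an average. We show that the nested averages are as complicated as computability permits. This holds already for one polytope, independent switching, and invertible rational contractions of fixed dimension. Given any computable sequence of rationals in $[0,1]$, we construct such a system whose probability of being in the polytope follows the sequence with vanishing error, dwelling on each term for as long as a given computable function demands. Consequently, the long-run frequencies that exist are exactly the limit-computable reals in $[0,1]$, their existence is $\Pi^0_3$-complete, and every computable averaging method diverges on some system. Two modes suffice, whereas frequencies of one-mode systems are known to exist and to be computable. The construction also yields a finitely supported random walk on projective space none of whose limit laws is computable.

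## 1 Introduction

Many engineered systems behave linearly most of the time, but change their dynamics when a component fails or the environment shifts. A Markov jump linear system (MJLS) models this by letting a finite Markov chain choose the matrix that is applied to the state at each step [8]. The questions asked of such a model often concern the long run: where the state settles on average, and how much of its time it spends in a given region.

Becker and Hermanns [3] recently brought such questions into model checking. They extend probabilistic computation tree logic (PCTL) with operators for the Cesàro limits of the first and second moments from a given initial state, and they evaluate these operators by linear algebra. They leave open the model-checking problem for the logic in which a formula may be nested inside the average. The simplest nested average is the *long-run frequency* of a polytope $\Pi$,

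$$\lim_{N\to\infty}\frac1{N+1}\sum_{k=0}^{N}\Pr\big(x(k)\in\Pi\big).$$

There are good reasons to expect this quantity to behave well, at least for invertible matrices. With a single mode, it exists and is computable [4,14]. With independent switching, the direction of the state has a limit law whenever the matrices act strongly irreducibly [5], and the candidates for such a law have been classified without any algebraic assumption [2]. Invertibility also excludes the exact resets on which the classical undecidability proofs for random products rest [16,19].

We show that long-run frequencies can nevertheless be programmed at will. Our systems have a fixed dimension, draw their modes independently and uniformly, and have invertible rational matrices of norm at most $1/2$. For every computable sequence $(q_j)$ of rationals in $[0,1]$, Theorem 1 gives such a system in which $\Pr(x(k)\in\Pi)$ stays close to $q_j$ during the $j$-th of a sequence of time windows. The windows can be made as long as any computable function demands. This has the following consequences.

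- The long-run frequencies of rational MJLSs are exactly the numbers in $[0,1]$ that are computable with an oracle for the halting problem (Corollary 1).
- No computable averaging method assigns a frequency to every system (Corollary 2). In one system, the probability is $\sin^2\sqrt{\log^*k}+o(1)$ (Example 2).
- Model checking one long-run operator applied to one atomic proposition is $\Pi^0_3$-complete. It remains undecidable under the promise that the frequency exists and is $0$ or $1$ (Theorem 3).
- The direction of a random product of finitely many invertible matrices can be steered in the same way (Theorem 4).

The idea is that a long random word contains every short word, including the records of correct computations. We arrange that each correct record adds a very large term to a ratio of two linear functions of the state, so that the longest well-represented record determines the ratio. The difficulty is to separate a record from the surrounding noise, since an invertible system cannot erase anything.

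Section 2 fixes the model and the nested operators. Section 3 encodes programs in invertible matrices. Section 4 states the main theorem and its consequences. All proofs are in the appendix.

**Related Work.** *Linear dynamical systems* are MJLSs with one mode. Bell and Gerhold [4] proved that the positivity set of a linear recurrence has a density. Kelmendi [14] showed how to compute it to any precision, and extended this to visits to semialgebraic sets. Our results show that both existence and computability are lost with a second mode.

*Random matrix products* have a well-developed limit theory. Benoist and Quint [5] proved that the Cesàro averages of a strongly irreducible random walk on projective space converge from every starting point. Aoun and Sert [2] classified the stationary measures for arbitrary invertible matrices with a finite first moment. We show that the choice among these measures can be governed by an arbitrary program. Heavy-tailed sums are known to arise from affine random recursions [11]. The sums used here resemble the St. Petersburg game, with payoffs chosen by a program.

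*Undecidability for matrix products* goes back to encodings of word problems, such as those of Paterson [16] and of Blondel and Canterini [6]. Tsitsiklis and Blondel [19] used mortality to show that Lyapunov exponents cannot be approximated. The same argument shows that the frequency of the origin cannot be approximated when singular matrices are allowed. It does not apply to invertible matrices, and it produces only the limits $0$ and $1$.

*Computation in limit probabilities* is known in other settings: for monadic logic on random structures [7,13], for cellular automata on random configurations [12], and for the logistic family [17]. The form of Corollary 1 follows the characterization of limit measures of cellular automata by Hellouin de Menibus and Sablik [12]. Those settings have quantifiers, infinitely many cells, or nonlinear dynamics, whereas ours is linear and finite-dimensional.

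*Weighted automata and pinning models* supply two of our tools. Computing an expectation by differentiating a product of weights is the idea behind the expectation semiring [9]. Our sum over cuttings is a partition function of pinning type [10].

## 2 Background

**Notation.** We write $\|\cdot\|$ for the maximum norm and its operator norm, and $|w|$ for the length of a word. For matrices $B_a$ indexed by letters, $B_{a_1\cdots a_\ell}$ denotes $B_{a_\ell}\cdots B_{a_1}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*k$ is the least $i$ with $\mathrm{tow}(i)\ge k$.

**MJLSs.** An MJLS with $n$ variables and $m$ modes consists of a stochastic matrix $P\in\mathbb R^{m\times m}$ and matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$. From an initial state $(x(0),\theta(0))$, the mode $\theta(k)$ evolves as a Markov chain with matrix $P$, and $x(k+1)=A_{\theta(k)}x(k)$. Unless stated otherwise, matrices, initial states and polytopes are rational.

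We call an MJLS *plain* if every entry of $P$ equals $1/m$ and every $A_\theta$ is invertible with $\|A_\theta\|\le1/2$. All trajectories of a plain MJLS tend to the origin exponentially fast. In particular, it is mean stable and mean-square stable.

**Computability.** A *program* is a Turing machine, identified with its index. A real is *limit-computable* if it is the limit of a computable sequence of rationals. Equivalently, it is computable with an oracle for the halting problem. A function is *elementary* if it is computable in time bounded by a tower of exponentials of fixed height. We use Kleene's recursion theorem, which lets a program refer to its own index, and the $\Pi^0_2$-completeness of deciding whether a program enumerates an infinite set [18].

### 2.1 Nested Long-Run Operators

As in [3], atomic propositions label bounded convex polytopes, and $\mathcal P_J(\cdot)$ states that the probability of a path formula lies in $J$. That paper does not fix a semantics for nested averages, so we use the standard one from reward logics [1]. For a state formula $\Phi$, let $\mathbf 1_\Phi(k)$ indicate that $\Phi$ holds at time $k$. The operators $\mathcal L_J(\Phi)$, $\mathcal E_\Lambda(\Phi)$ and $\mathcal V_\Xi(\Phi)$ refer, respectively, to the Cesàro limits of

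$$\mathbb E[\mathbf 1_\Phi(k)],\qquad \mathbb E[x(k)\,\mathbf 1_\Phi(k)],\qquad \mathbb E[x(k)x(k)^{\mathsf T}\,\mathbf 1_\Phi(k)].$$

Each holds if its limit exists and lies in the subscript, which is a closed interval or a polytope. For $\Phi=\mathit{true}$, the last two are the stability operators of [3].

## 3 Encoding Programs in Invertible Matrices

**Records of Computations.** The first step is a variant of the usual encodings of machines by matrices. Here programs map an input $j\in\mathbb N$ to a pair of natural numbers.

**Lemma 1.** *There are an alphabet $\Sigma$, with $b=|\Sigma|+1\ge4$ a power of two, invertible matrices $B_a\in\mathbb Q^{d\times d}$ for $a\in\Sigma$, and row vectors $g,\alpha,\beta\in\mathbb Q^d$ with the following property. Put $\varepsilon=b^{-4}$. From a program $e$ one can compute a vector $v\in\mathbb Q^d$ such that, writing $g(w)=gB_wv$ and likewise $\alpha(w)$ and $\beta(w)$:*

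1. *Each input $j$ on which $e$ halts has its own nonempty word $w_j\in\Sigma^*$, computable from $e$ and $j$. The output is $(\alpha(w_j),\beta(w_j))$. The length $\ell_j=|w_j|$ is bounded by a fixed elementary function of $e$, $j$ and the running time.*
2. *We have $g(w)=\varepsilon^{|w|}$ if $w$ is one of the words $w_j$, and $g(w)\ge1$ otherwise.*
3. *For all $w$, we have $|\alpha(w)|,|\beta(w)|\le|w|$ and $\|B_w\|=O((1+|w|)^3)$.*

We call the words $w_j$ *valid*. The ratio $\beta(w)/g(w)$ is at most $|w|$ in absolute value on invalid words, but it is exponentially large on valid words with nonzero output $\beta$.

**Invertible Resets.** To test many words in succession, we would like to restart from $v$ after each one. The matrix $vg$ does so, but it has rank one. We therefore add a letter $\#$ that restarts only optionally:

$$B_\#=I+K\,vg,\qquad K=\varepsilon^{-b}.$$

This matrix is invertible, since its determinant is $1+Kgv>0$.

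Let $\omega$ be a word over $\Sigma\cup\{\#\}$. A *cutting* of $\omega$ is a set of positions that carry $\#$. A cutting with $s$ elements splits $\omega$ into $s+1$ pieces. Deleting the remaining letters $\#$ turns these into words $u_0,\dots,u_s\in\Sigma^*$, its *blocks*. Expanding each factor $B_\#$ gives

$$B_\omega v=\sum_{\text{cuttings}}K^s\,g(u_0)\cdots g(u_{s-1})\,B_{u_s}v,\qquad Z(\omega):=gB_\omega v=\sum_{\text{cuttings}}K^s\,g(u_0)\cdots g(u_s).\tag{1}$$

All terms of $Z(\omega)$ are positive. Dividing them by $Z(\omega)$ defines a probability distribution on cuttings, whose expectation we denote by $\langle\cdot\rangle_\omega$.

*Example 1.* Let $w$ be valid of length $\ell$, and let $aw$ be invalid. Then $Z(a\#w)=g(aw)+Kg(a)\varepsilon^\ell$. For large $\ell$, the cutting that isolates $w$ is very unlikely, precisely because $w$ is valid. In $a\#^\ell w$, however, the factor $K$ is replaced by at least $K^\ell$, and $w$ is almost certainly isolated. Long runs of $\#$ thus act as resets.

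**Reading the Output.** We now let the letters act on triples $Y=(y,y_\alpha,y_\beta)\in\mathbb R^{3d}$ by the invertible matrices

$$M_a=\begin{bmatrix}B_a&0&0\\0&B_a&0\\0&0&B_a\end{bmatrix}\quad(a\in\Sigma),\qquad M_\#=\begin{bmatrix}B_\#&0&0\\Kv\alpha&B_\#&0\\Kv\beta&0&B_\#\end{bmatrix}.$$

Define the linear functions $H_\alpha(Y)=gy_\alpha+\alpha y$ and $H_\beta(Y)=gy_\beta+\beta y$.

For $Y=M_\omega(v,0,0)$, the component $y_\alpha$ is the derivative at $\tau=0$ of $B_\omega v$ when $g$ is replaced by $g+\tau\alpha$ in $B_\#$. The same holds for $\beta$. Differentiating (1) therefore gives

$$H_\alpha(Y)=Z(\omega)\Big\langle\sum_{i=0}^s\frac{\alpha(u_i)}{g(u_i)}\Big\rangle_\omega,\qquad H_\beta(Y)=Z(\omega)\Big\langle\sum_{i=0}^s\frac{\beta(u_i)}{g(u_i)}\Big\rangle_\omega.\tag{2}$$

So the small numbers $g(w_j)$ appear in denominators, although the dynamics is linear.

**Random Words.** Call a program *admissible* if it outputs, on every input $j$, a pair with $0\le\alpha_j\le\beta_j$ and $\beta_j\ge1$, and if $\ell_{j+1}\ge8b\,\ell_j$ for all large $j$. For such a program, put

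$$q_j=\alpha_j/\beta_j,\qquad t_j=b^{4\ell_j},\qquad T_j=2^{\ell_{j+1}/2}.$$

Then $t_j\le T_j<t_{j+1}$ for all large $j$.

Let $\omega_1,\omega_2,\dots$ be independent uniform letters from $\Sigma\cup\{\#\}$. Write $\omega(k)=\omega_1\cdots\omega_{k-1}$ and $Y(k)=M_{\omega(k)}(v,0,0)$. Let $N_j(k)$ be the expected number of blocks equal to $w_j$ under $\langle\cdot\rangle_{\omega(k)}$. It is a function of the random word $\omega(k)$.

**Lemma 2.** *For an admissible program, almost surely the following holds for all sufficiently large $j$.*

1. *For all $k\ge t_j$, we have $N_j(k)\ge k\,b^{-3\ell_j}/(48\ell_j)$.*
2. *For all $k\le T_j$ and $i>j$, we have $N_i(k)=0$.*

The block $w_j$ is rare, but its contribution to (2) carries the factor $b^{4\ell_j}$. From time $t_j$ on, it outweighs all invalid blocks and all earlier valid blocks together.

**Proposition 1.** *For an admissible program, almost surely $H_\beta(Y(k))>0$ for all large $k$, and the ratio $R(k)=H_\alpha(Y(k))/H_\beta(Y(k))$ satisfies, as $j\to\infty$,*

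$$\max_{t_j\le k\le T_j}|R(k)-q_j|\to0,\qquad\max_{t_j\le k\le t_{j+1}}\operatorname{dist}\big(R(k),\operatorname{conv}\{q_j,q_{j+1}\}\big)\to0.$$

## 4 Programming Long-Run Frequencies

It remains to turn the ratio $R(k)$ into a probability. We compare it with an independent number $r(k)$ that is almost uniform in $[0,1]$. The modes are the pairs $(a,c)\in(\Sigma\cup\{\#\})\times\{0,1\}$, drawn uniformly, with matrices

$$A_{(a,c)}=\kappa\begin{bmatrix}M_a&0\\ \tfrac c2M_a&\tfrac12M_a\end{bmatrix}.$$

The rational $\kappa>0$ is chosen so small that the system is plain. The initial mode is $(\#,0)$, and $x(0)$ is a positive multiple of $(v,0,0,0,0,0)$ with $\|x(0)\|<1$.

Since $\alpha v=\beta v=0$, the first step only rescales $x(0)$. Write $\theta(k)=(\omega_k,c_k)$. For $k\ge1$, the state $x(k)$ is then a positive multiple of $(Y(k),r(k)Y(k))$, where $r(1)=0$ and $r(k+1)=(r(k)+c_k)/2$. We use the polytope

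$$\Pi=\{(Y,Y')\in[-1,1]^{6d}\mid H_\alpha(Y)\ge H_\beta(Y')\},$$

which does not depend on the program. Whenever $H_\beta(Y(k))>0$, we have

$$x(k)\in\Pi\iff r(k)\le R(k).\tag{3}$$

**Theorem 1.** *There are $n$, $m$ and a polytope $\Pi\subseteq\mathbb R^n$ with the following property. Suppose we are given programs for a sequence $(q_j)$ of rationals in $[0,1]$ and for a function $F\colon\mathbb N\to\mathbb N$ with $F(t)\ge2t$. Then we can compute a plain MJLS with $n$ variables and $m$ modes, an initial state, and a program for times $t_j$ with $t_{j+1}>F(t_j)$, such that $p_k=\Pr(x(k)\in\Pi)$ satisfies, as $j\to\infty$:*

- *(a) $\max_{t_j\le k\le F(t_j)}|p_k-q_j|\to0$;*
- *(b) $\max_{t_j\le k\le t_{j+1}}\operatorname{dist}(p_k,\operatorname{conv}\{q_j,q_{j+1}\})\to0$;*
- *(c) almost surely, the fraction of times $k\in[t_j,F(t_j)]$ with $x(k)\in\Pi$ is $q_j+o(1)$.*

*For every $\gamma>0$, statements (a) and (b) hold up to an error $\gamma$ for all initial vectors in some neighbourhood of $x(0)$.*

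*With another fixed $n$ and $\Pi$, statements (a) and (b) can be achieved with $m=2$.*

In Theorem 1 the construction chooses the times $t_j$. For slowly varying sequences of bounded complexity, the time scale can be made explicit.

**Theorem 2.** *Let $(q_i)$ be an elementary sequence of rationals in $[0,1]$ with $q_{i+1}-q_i\to0$. Then some plain MJLS and initial state satisfy $\Pr(x(k)\in\Pi)=q_{\log^*k}+o(1)$.*

*Example 2.* Taking $q_i$ within $2^{-i}$ of $\sin^2\sqrt i$ gives $p_k=\sin^2\sqrt{\log^*k}+o(1)$. Cesàro averages and logarithmic averages up to time $N$ both put almost all their weight on times $k\ge\log_2N$. So both equal $\sin^2\sqrt{\log^*N}+o(1)$, and neither converges.

### 4.1 Consequences for Model Checking

In any MJLS, the probabilities $p_k$ of a polytope form a computable sequence of rationals. This turns out to be the only constraint on their asymptotic averages.

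**Corollary 1.** *For a pair of reals, the following are equivalent.*

1. *They are the lower and upper Cesàro limits of $\Pr(x(k)\in\Pi)$ for some MJLS, initial state and polytope.*
2. *They are such limits for some plain MJLS with two modes.*
3. *They are the limit inferior and limit superior of a computable sequence of rationals in $[0,1]$.*

*In particular, the long-run frequencies that exist are exactly the limit-computable reals in $[0,1]$.*

One might hope to repair the semantics by averaging more strongly. An *averaging method* is an array of rationals $a_{N,k}\ge0$ such that $\sum_ka_{N,k}=1$ for each $N$, and $a_{N,k}\to0$ as $N\to\infty$ for each $k$. Cesàro averages, logarithmic averages and discounting with factors tending to $1$ are examples.

**Corollary 2.** *For every computable averaging method, there is a plain MJLS with two modes and an initial state for which $\sum_ka_{N,k}p_k$ has limit inferior $0$ and limit superior $1$.*

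We can now answer the question of [3]. The third item below also concerns unbounded until in the base logic, whose model-checking problem is left open there as well.

**Theorem 3.** *The following hold for plain MJLSs of a fixed dimension and an atomic proposition $a$.*

1. *Deciding whether the long-run frequency of $a$ exists is $\Pi^0_3$-complete, and so is model checking $\mathcal L_{\{0\}}(a)$. The same holds for $\mathcal E_{\{0\}}(a)$ and $\mathcal V_{\{0\}}(a)$ on plain systems extended by one constant variable.*
2. *Under the promise that the frequency exists and is $0$ or $1$, it is undecidable which value it takes.*
3. *Model checking $\mathcal P_{\{0\}}\big(\mathit{true}\ \mathcal U\ \neg\mathcal P_{\{1\}}(\mathit{true}\ \mathcal U\ a)\big)$ is $\Pi^0_2$-complete.*

### 4.2 Adaptation to Directions

The effect does not depend on a delicate position of the boundary of $\Pi$. The direction of the state itself follows the program. For $q\in[0,1]$, let

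$$E_q=\{(0,qy,y)\mid y\in\mathbb R^d\}.$$

These subspaces are invariant under all matrices $M_a$, and any two of them meet only in the origin.

Let $\mu$ be the uniform distribution on the $b$ matrices $M_a$, and let $\nu_k$ be the law of the line through $Y(k)$. Thus $\nu_k$ is the law of the $\mu$-random walk on projective space after $k-1$ steps.

**Theorem 4.** *Consider the construction for $(q_j)$ and $F$, and let $\gamma>0$.*

1. *As $j\to\infty$, we have $\max_{t_j\le k\le F(t_j)}\Pr\big(\operatorname{dist}(Y(k),E_{q_j})>\gamma\|Y(k)\|\big)\to0$.*
2. *If $q_j\to q$, then $\Pr\big(\operatorname{dist}(Y(k),E_q)>\gamma\|Y(k)\|\big)\to0$ as $k\to\infty$.*

*Hence, for every computable averaging method, there is such a walk for which $\sum_ka_{N,k}\nu_k$ does not converge weakly. There is also such a walk for which no limit point of the Cesàro averages of $(\nu_k)$ is a computable measure.*

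Here a measure is computable if it assigns a computable integral to every computable continuous function.

### 4.3 Discussion on Realizability

The dimension is fixed but large, and the times $t_j$ are far beyond the reach of simulation. The results limit general semantics and algorithms, and do not describe typical engineering models.

Two features of the construction are necessary. First, the origin lies on the boundary of $\Pi$. Otherwise $p_k$ would tend to $0$ or $1$ in every plain system. Second, the matrices $M_a$ have common invariant subspaces, and by [5] the divergence in Theorem 4 is impossible for strongly irreducible matrices. We prove robustness under perturbation of the initial vector, but claim none under perturbation of the matrices.

## 5 Conclusion

Long-run moments of an MJLS are governed by the powers of one matrix. Once a single polytope is nested inside the average, they can reproduce the limiting behaviour of any computable sequence of rationals in $[0,1]$. This remains so for independent switching between invertible contractions, with one constant variable added in the case of the moment operators. A model checker for nested long-run operators therefore needs structural assumptions beyond stability and invertibility, even if it only approximates. We do not know the least dimension in which the phenomenon occurs, or whether it occurs for symmetric random walks on subgroups of $\mathrm{SL}_n(\mathbb Z)$.

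## A Appendix

Throughout, $C$ and the constants in $O(\cdot)$ are deterministic and depend only on the program $e$.

### A.1 Estimates for Cuttings

Let $\chi(\#)=1/K$, and let $\chi(a)=1/\varepsilon$ for $a\in\Sigma$. For a word $\omega=a_1\cdots a_N$, define

$$X^+(\omega)=\sum_{t=0}^{N}(1+t)^3\chi(a_1)\cdots\chi(a_t),$$

and let $X^-(\omega)$ be the same sum for the reversed word. Let $X$ be the corresponding infinite series for independent uniform letters.

For a uniform letter, $\mathbb E\log\chi=(\log\varepsilon)/b<0$. Hence $\mathbb E\chi^\sigma<1$ for some $\sigma\in(0,1)$, and

$$\mathbb EX^\sigma\le\sum_{t\ge0}(1+t)^{3\sigma}(\mathbb E\chi^\sigma)^t<\infty.\tag{4}$$

The next lemma bounds the effect of changing the weight of an outermost block.

**Lemma 3.** *For every word $\omega$, constant $f_0\ge0$ and function $f\colon\Sigma^*\to[0,\infty)$,*

$$\sum_{\text{cuttings}}K^s(1+|u_s|)^3\prod_{i<s}g(u_i)\,\Big(f_0+\sum_{i<s}f(u_i)\Big)\le X^-(\omega)\,Z(\omega)\,\Big\langle f_0+\sum_{i\le s}f(u_i)\Big\rangle_\omega.$$

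*The mirror statement holds for the first block, with $X^+$ in place of $X^-$.*

*Proof.* We have $g(u)\ge\varepsilon^{|u|}$ for every $u\in\Sigma^*$. The cutting that uses every $\#$ therefore shows that

$$Z(a_1\cdots a_t)\ge\frac1{\chi(a_1)\cdots\chi(a_t)}\tag{5}$$

for every word $a_1\cdots a_t$.

Write $W(\omega)=Z(\omega)\langle f_0+\sum_if(u_i)\rangle_\omega$, and group the cuttings on the left by their last cut. Those whose last cut gives $\omega=\lambda\#\rho$ contribute at most $KW(\lambda)(1+|\rho|)^3$. On the other hand, summing over all cuttings that contain this cut gives $W(\omega)\ge KW(\lambda)Z(\rho)$. So the contribution is at most $W(\omega)(1+|\rho|)^3/Z(\rho)$.

The empty cutting contributes at most $f_0(1+|\omega|)^3$, which is the same bound with $\rho=\omega$. Now sum over the suffixes $\rho$ and apply (5). The mirror statement is proved in the same way. ∎

**Lemma 4.** *Let $w$ be a valid word whose length $\ell$ is sufficiently large in terms of $e$. Let $\omega=\lambda\,\#^\ell w\,\#^\ell\rho$ with $X^-(\lambda)\le2^\ell$ and $X^+(\rho)\le2^\ell$. Under $\langle\cdot\rangle_\omega$, the displayed occurrence of $w$ is a block with probability at least $1/2$.*

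*Proof.* It suffices that both displayed runs contain a cut. Consecutive cuts within a run enclose an empty block, of weight $gv\ge1$. The nonempty sets of cuts within one run thus have total weight

$$c=\sum_{i=1}^{\ell}\binom\ell iK^i(gv)^{i-1}\ge K^\ell.$$

The cuttings that cut both runs have total weight $c^2\varepsilon^\ell Z(\lambda)Z(\rho)$.

In any other cutting, the block containing $w$ has the form $uw$, $wu'$ or $uwu'$. Here $u$ is the last block of the induced cutting of $\lambda$, and $u'$ is the first block of that of $\rho$. By Lemma 1,

$$g(uwu')\le C(1+\ell)^3(1+|u|)^3(1+|u'|)^3,$$

and this includes the cases of empty $u$ or $u'$. By Lemma 3 with $f_0=1$ and $f=0$, these cuttings have total weight at most

$$C(1+\ell)^3Z(\lambda)Z(\rho)\,\big(cX^-(\lambda)+cX^+(\rho)+X^-(\lambda)X^+(\rho)\big)\le3C(1+\ell)^3\,4^\ell c\,Z(\lambda)Z(\rho).$$

The ratio of this to the first weight is at most $3C(1+\ell)^3(4\varepsilon^{b-1})^\ell$, which tends to $0$. ∎

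### A.2 Proofs

**Proof of Lemma 1.** Fix a deterministic universal counter machine [15]. It starts with $e$ and $j$ in two counters and zero in all others. It halts exactly when $e$ halts on $j$, and then holds the output in two further counters. By the usual simulations, its running time is elementary in $e$, $j$ and the running time of $e$.

We turn this machine into a finite directed graph whose edges act on *integer* counters. An edge first requires some counters to be zero, and then changes each counter by at most one. The initial vertex $0$ has a loop that increments the input counter, and an edge to the start of the machine. Increments and zero branches become single edges. A branch that checks $c>0$ and decrements $c$ becomes the following sequence, which uses an auxiliary counter $c'$:

1. decrement $c$;
2. loop, decrementing $c$ and incrementing $c'$;
3. require $c=0$;
4. loop, incrementing $c$ and decrementing $c'$;
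5. require $c'=0$.

Suppose $c'=0$ on entry. This sequence can be completed only if $c\ge1$. It can then be completed in exactly one way, with the intended effect.

Let $\Sigma$ be the set of edges, padded with loops at an isolated vertex so that $b$ is a power of two. Number the vertices, and let $h\ne0$ be the halting vertex. Start with $e$ in the program counter and zero elsewhere. The paths from $0$ to $h$ that meet all requirements then correspond bijectively to the inputs $j$ on which $e$ halts. These paths are the words $w_j$. Their lengths are polynomial in $e$, $j$ and the running time of the counter machine.

For an arbitrary word $w$, let $z_c(w)$ be the value of counter $c$ after applying all updates and ignoring all requirements. Let $z_0(w)$ be the sum, over the letters of $w$, of the target vertex minus the source vertex. For $w=a_1\cdots a_\ell$, define

$$S(w)=\sum_{i=1}^{\ell}\Big[\big(z_0(a_1\cdots a_{i-1})-\operatorname{source}(a_i)\big)^2+\sum_{c\text{ tested by }a_i}z_c(a_1\cdots a_{i-1})^2\Big].$$

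By induction on $\ell$, the sum $S(w)$ vanishes exactly when $w$ is a path from $0$ that meets all requirements. In that case $z_0(w)$ is its last vertex. So the nonnegative integer $S(w)+(z_0(w)-h)^2$ vanishes exactly on the words $w_j$.

Consider the vector consisting of all monomials of degree at most two in the $z_0(w)$ and $z_c(w)$, together with $S(w)$ and $\varepsilon^{|w|}$. Appending a letter $a$ transforms it by a triangular matrix $B_a$ that is independent of $e$ and has diagonal entries $1$ and $\varepsilon$. The entries of $B_w$ are $O((1+|w|)^3)$.

Let $v$ be the vector of the empty word. Let $g$ read off $S+(z_0-h)^2+\varepsilon^{|w|}$, and let $\alpha$ and $\beta$ read off the output counters. These counters start at zero and change by at most one per letter. ∎

**Proof of Lemma 2.** Fix a large $j$, and write $\ell=\ell_j$ and $\pi=b^{-3\ell}$. Extend the letters to a two-sided independent sequence, and divide the positive positions into consecutive *slots* of length $3\ell$.

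A slot is a *hit* if it reads $\#^\ell w_j\#^\ell$. Slots are hits independently, each with probability $\pi$. A hit is *spoiled* if the series $X$ exceeds $2^\ell$ when read outwards from the slot, either to the left or to the right. These series are independent of the slot itself. So a slot is a spoiled hit with probability at most $2\pi\Pr(X>2^\ell)$.

The indicators of spoiled hits form a stationary sequence. By the maximal ergodic inequality and (4),

$$\Pr\big(\exists N\colon\text{more than }N\pi/4\text{ of the first }N\text{ slots are spoiled hits}\big)\le8\Pr(X>2^\ell)=O(2^{-\sigma\ell}).$$

By Chernoff's bound, the first $N$ slots contain fewer than $N\pi/2$ hits with probability at most $e^{-N\pi/8}$. Summing over $N\ge t_j/(6\ell)$ gives at most $16\,b^{3\ell}\exp(-b^\ell/(48\ell))$.

Both error bounds are summable in $j$. By Borel–Cantelli, almost surely, for all large $j$ and all $N\ge t_j/(6\ell)$, the first $N$ slots contain at least $N\pi/4$ unspoiled hits.

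For $k\ge t_j$, the word $\omega(k)$ contains at least $k/(6\ell)$ complete slots. The finite sums $X^\pm$ are bounded by the corresponding infinite series. So by Lemma 4, each unspoiled hit contributes at least $1/2$ to $N_j(k)$. This proves the first claim.

For the second claim, delete all letters $\#$ from $\omega_1\omega_2\cdots$. What remains is a sequence of independent uniform letters from $\Sigma$. Every block of $\omega(k)$ is a factor of its first $k$ terms. The probability that some $w_i$ with $i>j$ occurs among the first $T_j$ terms is at most

$$T_j\sum_{i>j}2^{-\ell_i}\le2\cdot2^{-\ell_{j+1}/2}.$$

This is summable in $j$, and Borel–Cantelli applies again. ∎

**Proof of Proposition 1.** Work on the event of Lemma 2, with $j$ large and $k\ge t_j$. Write $Z=Z(\omega(k))$, and put

$$D=\sum_{i\ge j}\beta_i\varepsilon^{-\ell_i}N_i(k),\qquad\bar q=\frac1D\sum_{i\ge j}\alpha_i\varepsilon^{-\ell_i}N_i(k).$$

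Thus $\bar q$ is a convex combination of those $q_i$ with $i\ge j$ and $N_i(k)>0$. Lemma 2 gives $D\ge k\,b^{\ell_j}/(48\ell_j)$.

Call a block *minor* if it is not one of the words $w_i$ with $i\ge j$. A minor block $u$ has $g(u)\ge\varepsilon^{\ell_{j-1}}$, and $|\alpha(u)|,|\beta(u)|\le|u|$. The blocks of a cutting have total length at most $k$. Hence, for every cutting,

$$\sum_{u\text{ minor}}\frac{\max(|\alpha(u)|,|\beta(u)|)}{g(u)}\le k\,b^{4\ell_{j-1}}\le\eta_jD,\qquad\text{where }\eta_j=48\,\ell_j\,b^{-\ell_j/2}\to0.\tag{6}$$

In particular $D\ge1/\eta_j$. Substituting into (2), we obtain

$$\Big|\frac{H_\alpha(Y(k))}{ZD}-\bar q\Big|\le\eta_j,\qquad\Big|\frac{H_\beta(Y(k))}{ZD}-1\Big|\le\eta_j.\tag{7}$$

So $H_\beta(Y(k))>0$ and $R(k)=\bar q+O(\eta_j)$. By the second part of Lemma 2, we have $\bar q=q_j$ if $k\le T_j$. If $k\le t_{j+1}\le T_{j+1}$, then $\bar q$ lies between $q_j$ and $q_{j+1}$. ∎

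**Proof of Theorem 1.** *Choice of the program.* By the recursion theorem, we can compute a program $e$ that acts as follows. On input $0$ it outputs a numerator and a denominator of $q_0$. On input $j+1$ it first computes the length $\ell_j$ of its own valid word $w_j$. It then outputs a fraction $\alpha_{j+1}/\beta_{j+1}=q_{j+1}$ with

$$\beta_{j+1}\ge8b\,\ell_j+2F(b^{4\ell_j}).$$

By induction, $e$ halts on all inputs. Lemma 1 gives $\ell_{j+1}\ge\beta_{j+1}$. So $e$ is admissible, and $F(t_j)\le T_j<t_{j+1}$. We take the MJLS and polytope of Section 4.

*Statements (a) and (b).* Let $\Delta_j$ be the larger of the two maxima in Proposition 1, truncated at $1$. Set $\Delta_j=1$ if $H_\beta(Y(k))\le0$ for some $k\in[t_j,t_{j+1}]$. Then $\Delta_j\to0$ almost surely, and so $\mathbb E\Delta_j\to0$.

The number $r(k)$ is independent of the letters, and uniform on the multiples of $2^{1-k}$ in $[0,1)$. Conditioning on the letters and using (3), we see that the errors in (a) and (b) are at most $\mathbb E\Delta_j+2^{1-t_j}$. This argument proves (b) for every admissible program.

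*Statement (c).* Extend the bits $c_k$ to a two-sided independent sequence. Then $r(k)$ is within $2^{1-k}$ of $\sum_{i\ge1}2^{-i}c_{k-i}$, which is a stationary ergodic sequence with uniform marginals. By the ergodic theorem and monotonicity in $q$, almost surely the fraction of $k\le N$ with $r(k)\le q$ tends to $q$, uniformly in $q\in[0,1]$. Since $F(t_j)\ge2t_j$, the same holds on the intervals $[t_j,F(t_j)]$. Now apply (3) and Proposition 1.

*Nearby initial vectors.* It suffices to perturb $x(1)$. After rescaling, write its two halves as $(v,0,0)+Y_0$ and $Y_1$, with $\|Y_0\|,\|Y_1\|\le\delta$. Put $G=M_{\omega(k)}$. Up to a common positive factor, the halves of $x(k)$ are

$$Y(k)+GY_0\qquad\text{and}\qquad r(k)\big(Y(k)+GY_0\big)+2^{1-k}GY_1.$$

For any $U=(y,y_\alpha,y_\beta)$, the expansion that gave (2) also gives

$$H_\alpha(GU)=\sum_{\text{cuttings}}K^s\prod_{i\ge1}g(u_i)\,\Big[(gB_{u_0}y)\sum_{i\ge1}\frac{\alpha(u_i)}{g(u_i)}+\alpha B_{u_0}y+gB_{u_0}y_\alpha\Big].$$

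Let $X$ be the series for $\omega_1\omega_2\cdots$. By Lemma 1, the mirror form of Lemma 3, and (6), we get $H_\alpha(GU)=O(\|U\|XZD)$. The same bound holds for $H_\beta$.

By (7), the linear function that defines $\Pi$ therefore has the sign of

$$\bar q-r(k)+O(\eta_j+\delta X).$$

The error bound depends only on the letters. Arguing as before, the limit superior of the errors in (a) and (b) is $O(\mathbb E\min(1,\delta X))$. This tends to $0$ as $\delta\to0$.

*Two modes.* The number of modes is $2b=2^L$, so we may index them by $h\in\{0,1\}^L$. Take one copy of $\mathbb R^{6d}$ for each pair $(i,h)\in\mathbb Z_L\times\{0,1\}^L$.

The new mode $c\in\{0,1\}$ sends copy $(i,h)$ to copy $(i+1,h')$, where $h'$ is obtained by adding $c$ to bit $i$ of $h$ modulo two. It applies $\frac12A_{h'}$ if $i=L-1$, and $\frac12I$ otherwise. Both new matrices are invertible and have norm at most $1/2$.

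Start in mode $0$, with $x(0)$ placed in copy $(L-1,\theta(0))$. Each later round of $L$ fair bits makes $h$ uniform and independent of the past. So at time $k\ge1$, the new state is supported on one copy, where it equals $2^{-k}x(\lceil k/L\rceil)$ for a run of the original system.

Define the new polytope by the unit cube and the sum of the defining inequality of $\Pi$ over all copies. Its probability at time $k$ is $p_{\lceil k/L\rceil}$. Statements (a) and (b) follow by applying the original construction to $t\mapsto F(Lt)$ and using the times $Lt_j$. ∎

**Proof of Theorem 2.** For an integer $c\ge1$, consider the program that on input $j$ outputs the numerator and denominator of $q_{cj}$, both multiplied by $\mathrm{tow}(cj+c)$. Its running time is bounded by an elementary function of $\mathrm{tow}(cj+c)$ that does not depend on $c$. By Lemma 1, there is an $h$ independent of $c$ such that, for all large $j$,

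$$\mathrm{tow}(cj+c)\le\ell_j\le\mathrm{tow}(cj+c+h).$$

Choose $c>h$. Then $\ell_{j+1}\ge2^{\ell_j}$ for all large $j$, so the program is admissible.

For $t_j\le k\le t_{j+1}$, we have $\log^*k=cj+O(1)$. Since $q_{i+1}-q_i\to0$, both $q_{cj}$ and $q_{cj+c}$ equal $q_{\log^*k}+o(1)$. Statement (b), which holds for every admissible program, gives the result. ∎

**Proof of Corollary 1.** Clearly 2 implies 1. The Cesàro averages are computable rationals in $[0,1]$, so 1 implies 3.

Given a computable sequence $(q_j)$, apply the two-mode form of Theorem 1 with $F(t)=t^2+2t$. By (b), the lower and upper Cesàro limits lie between $\liminf q_j$ and $\limsup q_j$. By (a), the Cesàro average up to time $F(t_j)$ is $q_j+o(1)$. So both bounds are attained. ∎

**Proof of Corollary 2.** Given $t\ge1$, search for $N\ge t$ and $T\ge2t$ with $\sum_{k=t}^{T}a_{N,k}>1-1/t$. The search terminates by the definition of an averaging method. Put $F(t)=T$, and apply Theorem 1 with $q_j=j\bmod2$. For the row $N$ found for $t_j$, statement (a) shows that the weighted average is $q_j+o(1)$. ∎

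**Proof of Theorem 3.** *Item 1.* Each operator concerns a computable sequence of rational vectors. Convergence, and convergence to a point of a given polytope, can both be written in the form $\forall\gamma\,\exists N\,\forall k,k'\ge N$ followed by a decidable condition. So all these problems lie in $\Pi^0_3$.

For hardness, note that every $\Pi^0_3$ statement can be put effectively into the form "for every $i$, the $i$-th of a computable list of programs enumerates a finite set". Enumerate the pairs $(i,s)$ by $j$. Put $q_j=2^{-i}$ if program $i$ enumerates a new element at step $s$, and $q_j=0$ otherwise.

Then $\liminf q_j=0$, and $q_j\to0$ exactly when the statement is true. By the proof of Corollary 1, the frequency of $\Pi$ is $0$ if the statement is true, and does not exist otherwise.

For the moment operators, append a variable that is constantly $1$, and let $a$ label $\Pi\times\{1\}$. All other variables tend to zero uniformly. So each nested moment has one entry equal to $p_k$, and all its other entries tend to zero.

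*Item 2.* Put $q_j=1$ if a given program halts within $j$ steps, and $q_j=0$ otherwise. The frequency is $1$ if the program halts and $0$ if it does not.

*Item 3.* The formula says that $a$ is reached almost surely from every reachable state. This is a $\Pi^0_2$ condition, and it is equivalent to $a$ being visited infinitely often almost surely.

For hardness, put $q_j=1$ if a given program enumerates a new element at step $j$, and $q_j=0$ otherwise. Let $a$ label the polytope $\{(Y,Y')\in[-1,1]^{6d}\mid2H_\alpha(Y)\ge H_\beta(Y)\}$. By Proposition 1, almost surely $a$ is visited infinitely often if infinitely many $q_j$ equal $1$, and finitely often otherwise. ∎

**Proof of Theorem 4.** Use the notation from the proof of Proposition 1, and write $Y(k)=(y,y_\alpha,y_\beta)$. For $q\in[0,1]$, let $\zeta$ be the maximum of $|q_i-q|$ over all $i\ge j$ with $N_i(k)>0$. Differentiating the first identity in (1) gives

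$$y_\alpha-qy_\beta=\sum_{\text{cuttings}}K^s\prod_{i<s}g(u_i)\,\Big(\sum_{i<s}\frac{\alpha(u_i)-q\beta(u_i)}{g(u_i)}\Big)B_{u_s}v.$$

Write $X^-=X^-(\omega(k))$. Lemma 3 and (6) yield

$$\|y\|\le CX^-Z,\qquad\|y_\alpha-qy_\beta\|\le CX^-ZD\,(\zeta+2\eta_j).$$

By (7), the norm $\|Y(k)\|$ is at least a constant multiple of $ZD$. Since $D\ge1/\eta_j$,

$$\frac{\operatorname{dist}(Y(k),E_q)}{\|Y(k)\|}=O\big(X^-(\zeta+\eta_j)\big).$$

The variables $X^-$ are stochastically bounded by $X$, uniformly in $k$. In the first claim we have $\zeta=0$, and in the second $\zeta\le\sup_{i\ge j}|q_i-q|\to0$. This proves both.

Finally, the function

$$\varphi(Y)=\frac{\|y_\alpha\|}{\|y\|+\|y_\alpha\|+\|y_\beta\|}$$

is continuous and computable on projective space, and equals $q/(1+q)$ on $E_q$. With $(q_j)$ and $F$ as in the proof of Corollary 2, the weighted averages of $\int\varphi\,d\nu_k$ accumulate at both $0$ and $1/2$.

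Now let $(q_j)$ converge to a limit-computable real $q$ that is not computable. Every limit point of the Cesàro averages of $(\nu_k)$ then gives $\varphi$ the integral $q/(1+q)$, which is not computable. ∎
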